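# A scaling proof of the maximum regret formulas for minimax optimization problems with uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing the maximum of $m$ weighted nonnegative functions, where each weight lies in a given closed interval of positive numbers. Averbakh showed that the worst-case absolute regret of any solution is determined by $m$ special scenarios, and that the same holds for the relative regret when the optimal values are positive. We give a simpler proof, in which both formulas follow from one scaling inequality, the first by subtraction and the second by division. For instances with positive optimal values, we also characterize the measures of regret for which these $m$ scenarios always suffice.

*Keywords:* Minmax regret optimization; Interval uncertainty; Worst-case scenarios

## 1. Introduction

The coefficients of an optimization model are often known only to lie in certain intervals. The minmax regret approach compares a solution, under each realization of the coefficients (scenario), with the best solution for that scenario. It then looks for a solution whose largest loss, absolute or relative, is as small as possible. Motivation and further references can be found in the book [7] and the survey [1].

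A basic step in this approach is to replace the continuum of scenarios with a finite set. For objectives that are affine in the uncertain coefficients, the vertices of the box of scenarios suffice, by convexity; see [4] for a general treatment. A maximum of $m$ weighted nonnegative functions is in general not affine in the weights. Nevertheless, Averbakh [2, Theorem 1] proved that $m$ vertices suffice in this case, and gave explicit formulas for the worst-case absolute and relative regret. Absolute regret for the weighted $p$-center problem had been treated earlier in [3]. Later work includes faster algorithms for bottleneck problems [8] and results on single-machine scheduling with more general cost functions [5,6].

Our subject is the proof of Averbakh's theorem. The simplest earlier proof of the full statement known to us is the one in [2]. It takes a worst-case scenario and an optimal solution for that scenario, and studies how two objective values change as the weights move to the ends of their intervals. This is done once for each kind of regret.

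We replace that argument with one observation: every scenario dominates a scaled-down copy of the $i$th special scenario, with equality in the $i$th weight. The theorem, the special scenarios, the choice of an index attaining the maximum, and the easy lower bound are all taken from [2]. Monotonicity and homogeneity of an optimal value are standard facts. Our contribution is to use them in place of the perturbation argument. No result from the literature is needed in the proofs.

Section 2 states and proves the theorem, and Section 3 compares the two proofs. Section 4, which is not needed for the main result, applies the same inequality to other measures of regret.

## 2. Notation and main result

We follow the notation of [2] and write $[1:m]=\{1,\dots,m\}$. Let $A$ be a nonempty set of feasible solutions, and let $f_1,\dots,f_m$ be nonnegative real functions on $A$. A *scenario* is a vector $S=(w_1^S,\dots,w_m^S)$ of positive weights. The cost of $X\in A$ under $S$ is

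$$F(S,X)=\max_{i\in[1:m]} w_i^S f_i(X).$$

**Problem OPT($S$).** Minimize $F(S,X)$ over $X\in A$.

Put $F^*(S)=\inf_{X\in A}F(S,X)$. In [2], either $A$ is finite, or $A$ is a compact metric space and the $f_i$ are continuous, so the infimum is attained. We do not need this assumption.

Bounds $0<w_i^-\le w_i^+$ are given, and the set of possible scenarios is $SS=\prod_{i=1}^m[w_i^-,w_i^+]$. Let $S_i\in SS$ be the scenario whose $i$th weight is $w_i^+$ and whose $j$th weight is $w_j^-$ for every $j\ne i$. As in [2], all statements about relative regret assume that

$$F^*(S_i)>0\quad\text{for all } i\in[1:m]. \tag{1}$$

The proof below shows that $F^*$ is then positive on all of $SS$. The worst-case absolute and relative regrets of $X\in A$ are

$$Z_1(X)=\sup_{S\in SS}\bigl(F(S,X)-F^*(S)\bigr),\qquad Z_2(X)=\sup_{S\in SS}\frac{F(S,X)-F^*(S)}{F^*(S)}. \tag{2}$$

**Problem ROB-1.** Minimize $Z_1(X)$ over $X\in A$.

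**Problem ROB-2.** Minimize $Z_2(X)$ over $X\in A$.

For $i\in[1:m]$, define

$$h_i^1(X)=\max\{w_i^+f_i(X)-F^*(S_i),\,0\},\qquad h_i^2(X)=\frac{w_i^+f_i(X)-F^*(S_i)}{F^*(S_i)}.$$

**Theorem 1** (Averbakh [2]). *Let $X\in A$.*

(a) $Z_1(X)=\max_{i\in[1:m]}h_i^1(X)$.

(b) *If* (1) *holds, then* $Z_2(X)=\max_{i\in[1:m]}h_i^2(X)$.

**Proof.** Take any $S\in SS$. Choose $i$ with $F(S,X)=w_i^Sf_i(X)$, and put $\lambda=w_i^S/w_i^+\in(0,1]$. Then $S\ge\lambda S_i$ componentwise: the $i$th components are equal, and $w_j^S\ge w_j^-\ge\lambda w_j^-$ for $j\ne i$. The $f_j$ are nonnegative, so $F(S,\cdot)\ge\lambda F(S_i,\cdot)$ on $A$. Thus

$$F(S,X)=\lambda\,w_i^+f_i(X),\qquad F^*(S)\ge\lambda\,F^*(S_i). \tag{3}$$

Subtracting for (a) and dividing for (b), we get

$$F(S,X)-F^*(S)\le\lambda\bigl(w_i^+f_i(X)-F^*(S_i)\bigr)\le h_i^1(X),$$

$$\frac{F(S,X)}{F^*(S)}-1\le\frac{w_i^+f_i(X)}{F^*(S_i)}-1=h_i^2(X).$$

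This proves "$\le$" in both parts. Conversely, for every $i$, the value $F(S_i,X)$ is at least $w_i^+f_i(X)$ and at least $F^*(S_i)$. So the absolute and relative regrets of $X$ under $S_i$ are at least $h_i^1(X)$ and $h_i^2(X)$, respectively. $\square$

The consequences used in the algorithms of [2] follow at once.

**Corollary 1** ([2]). *Each supremum in* (2) *is attained at one of $S_1,\dots,S_m$, assuming* (1) *for the second.*

**Proof.** For $k\in\{1,2\}$, choose $i$ maximizing $h_i^k(X)$. By the last sentence of the preceding proof, the corresponding regret under $S_i$ is at least $h_i^k(X)=Z_k(X)$. $\square$

**Corollary 2** ([2]). *Problem ROB-1 is the problem of minimizing $\max_i h_i^1(X)$ over $A$. Under* (1)*, Problem ROB-2 is the problem of minimizing $\max_i h_i^2(X)$ over $A$, and it has the same optimal solutions as Problem OPT($\hat S$), where $\hat S$ has weights $w_i^+/F^*(S_i)$.*

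**Proof.** Apply Theorem 1 and the identity $\max_i h_i^2(X)=F(\hat S,X)-1$. $\square$

## 3. Comparison with the perturbation argument

The proof of part (a) in [2] has the following steps, in addition to the easy lower bound.

1. Take a worst-case scenario $S'$ for $X$ and an optimal solution $X'$ of Problem OPT($S'$). Their existence rests on compactness and continuity.
2. For an index $j$ attaining $F(S',X)$, use the optimality of $X'$ to derive $f_j(X)\ge f_j(X')$.
3. Conclude that $F(S,X)-F(S,X')$ does not decrease when, starting from $S'$, the $j$th weight is raised and the others are lowered.
4. Use the extremality of $S'$ to see that this difference stays constant. Infer that $S_j$ is a worst-case scenario and that $X'$ is optimal for it.

The steps are then repeated for part (b). The verification of Step 3 is left to the reader, and it differs between the two parts. Write $t$ for the $j$th weight, $p=f_j(X)$, $q=f_j(X')$, and $r$ for the largest of the other weighted terms of $X'$. One checks that the $j$th term stays maximal for $X$, and then that

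$$pt-\max\{qt,r\}\qquad\text{and}\qquad\frac{pt}{\max\{qt,r\}}$$

are nondecreasing in $t$ and nonincreasing in $r$.

Of these four steps, the proof in Section 2 keeps only the choice of the index. It bounds the regret under an arbitrary scenario directly, so the existence of a worst-case scenario becomes a conclusion. It selects no second solution and studies no function of a moving weight. Both parts come from the single line (3).

It also uses less about the value against which $X$ is compared. Step 3 relies on the explicit form of $F(S,X')$ as a maximum of weighted terms. The inequality in (3) needs only that $F^*$ is nondecreasing and positively homogeneous in the weights.

## 4. Other measures of regret

Let $\rho$ be any real function on $D=\{(a,b):a\ge b>0\}$, and measure the regret of $X$ under $S$ by $\rho(F(S,X),F^*(S))$. An *instance* consists of the data $m$, $A$, $f_i$, $w_i^\pm$ of Section 2. The next result shows that (3) accounts for every such measure for which the special scenarios always suffice.

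**Theorem 2.** *The following are equivalent.*

(i) *For every instance satisfying* (1) *and every $X\in A$, the function $S\mapsto\rho(F(S,X),F^*(S))$ attains a maximum over $SS$ at one of $S_1,\dots,S_m$.*

(ii) *We have $\rho(a,b)\le\rho(a',b')$ for all $(a,b),(a',b')\in D$ with $a\le a'$ and $a/b\le a'/b'$.*

**Proof.** The proof is given in the appendix. $\square$

For example, for $0\le\alpha\le1$ the measure

$$\rho(a,b)=\frac{a-b}{b^{\alpha}}=a^{1-\alpha}\Bigl(\frac ab\Bigr)^{\alpha}\Bigl(1-\frac ba\Bigr)$$

satisfies (ii). It is the absolute regret when $\alpha=0$ and the relative regret when $\alpha=1$.

## Appendix

**Proof of Theorem 2.** Suppose that (ii) holds. Given $X$ and $S\in SS$, take $i$ and $\lambda$ as in (3). Then $F(S,X)\le\lambda F(S_i,X)$ and $F^*(S)\ge\lambda F^*(S_i)>0$. Hence

$$F(S,X)\le F(S_i,X),\qquad \frac{F(S,X)}{F^*(S)}\le\frac{F(S_i,X)}{F^*(S_i)}.$$

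By (ii), the regret under $S$ is at most the regret under $S_i$, which proves (i).

Now suppose that (i) holds, and let $(a,b)$ and $(a',b')$ be as in (ii). Put $\lambda=a/a'\in(0,1]$ and $c=b/\lambda$, so that $b'\le c\le a'$. Let $m=2$, and let both intervals be $[\varepsilon,1]$, where $\varepsilon=\min\{\lambda,b'/c\}$. Let $A=\{X,Y_1,Y_2\}$, where $(f_1,f_2)$ takes the values $(a',a')$, $(b',c)$ and $(c,b')$, respectively. The costs are as follows.

| Scenario | $X$ | $Y_1$ | $Y_2$ | $F^*$ |
|---|---|---|---|---|
| $S_1=(1,\varepsilon)$ | $a'$ | $b'$ | $c$ | $b'$ |
| $S_2=(\varepsilon,1)$ | $a'$ | $c$ | $b'$ | $b'$ |
| $(\lambda,\lambda)$ | $a$ | $b$ | $b$ | $b$ |

This instance satisfies (1). The regret of $X$ is $\rho(a',b')$ under both special scenarios, and it is $\rho(a,b)$ under $(\lambda,\lambda)\in SS$. Therefore (i) gives $\rho(a,b)\le\rho(a',b')$. $\square$
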